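# Learning Similarity Measures for Credible Label Sets: The Minimax Error at Full Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hüllermeier's credible label sets come with an error bound that requires the similarity measures to be fixed in advance. We determine the price of learning these measures from the memory itself. Consider $n$ i.i.d. cases from a discrete distribution, a class of similarity models of VC dimension $d$, and a batch of $s$ unlabeled queries. A transductive rule yields sets whose expected size is at most that of every model consistent with the memory, without any factor or additive term. Size may be any nonnegative cost for which the rule's minimum is attained. For $n\ge 4096$, the error probability is at most a constant times
$$\min\Big\{1,\ \frac{d\ln n}{s\ln(1+n/s)}\Big\}.$$
For all $s$ and $d$, this order is optimal in the worst case over classes, among all learners that match the expected diameter achieved by the admissible models. In particular, for each such $n$ there is a class of dimension one for which a single query cannot be answered at full precision with small error.

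## 1 Introduction

Instance-based learning predicts the label of a query from the labels of similar stored cases. Hüllermeier [8] turned this principle into a method for set-valued prediction. Each stored case confines the unknown label to a neighborhood of its own label, and the prediction is the intersection of these neighborhoods. Their radii are read off a step function with $m$ steps, fitted to the $n$ stored cases. The resulting *credible label set* misses the true label with probability at most $2m/(n+1)$.

This bound holds for arbitrary similarity measures, but the sets are small only for suitable ones. The same work therefore proposes adapting the measures to the data. Two questions remain open there. Are the sets still credible after adaptation? And can they be made as precise as those obtained from the best measures?

Generalization bounds for similarity learning [3, 4] do not answer the first question. They control the error on a random pair of cases, whereas a credible set fails if the query disagrees with any one of $n$ cases. The second question has been studied for minimum volume sets [11] and for conformal prediction [14], see [1, 7, 9, 15]. The precision guarantees we know of concern candidate sets that are fixed independently of the cases used to compare them. When size is averaged over an unknown instance distribution, they also involve a remainder term or regularity conditions. In our setting, each candidate is built from the whole memory, and sizes need not be bounded.

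We answer both questions for i.i.d. cases and classes of finite VC dimension. The learner selects the similarity model only after seeing a batch of unlabeled queries. Its expected precision then matches that of every model consistent with the memory. We determine, up to a constant factor and in the worst case over classes, the error probability that this requires. For $n\ge4096$, and until it reaches a constant, the error is of order $d\ln n/n$ for batches of size $s\ge n$, and of order $d/s$ for $s\le\sqrt n$.

Thus unlabeled instances are a necessary resource for this problem. This contrasts with binary classification over a VC class, where they do not improve the minimax rate (cf. [2]). It also gives a precise instance of the advantage that Vapnik [12] attributes to transductive inference.

Sections 2 and 3 introduce the setting and the notion of a similarity model. Section 4 presents the learning rule and its properties, including a version that tolerates outliers. Section 5 proves the matching lower bound.

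## 2 Preliminaries

Let $\mathcal X$ be an instance space and $\mathcal L$ a label set. A *case* is a pair $\langle x,\lambda\rangle\in\mathcal X\times\mathcal L$. Cases are drawn independently from an unknown distribution $\mu$. We assume that $\mu$ has countable support, solely to avoid questions of measurability. Labels may be noisy. We write $[K]=\{1,\dots,K\}$.

A *learner* receives a memory $\mathcal D$ of $n$ cases $\langle x_i,\lambda_i\rangle$ and a *batch* $u_1,\dots,u_s$, consisting of the instances of $s$ further cases. It may be randomized. It returns a set $C^{est}\subseteq\mathcal L$ for the query $x_0=u_1$, whose label we denote by $\lambda_0$. An *error* is the event $\lambda_0\notin C^{est}$. The setting of [8] corresponds to $s=1$.

Imprecision is measured by a *cost* $c(x,C)\in[0,\infty]$. Examples are the cardinality of $C$, its volume, and its diameter in a metric on $\mathcal L$, with $\operatorname{diam}\emptyset=0$. We assume neither boundedness nor monotonicity.

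## 3 Similarity Models

In [8], inference rests on reflexive and symmetric similarity measures $\sigma_{\mathcal X},\sigma_{\mathcal L}$ with values in $[0,1]$, and on a similarity hypothesis $h:[0,1]\to[0,1]$. Two cases $\langle x,\lambda\rangle$ and $\langle x',\lambda'\rangle$ contradict these choices if
$$\sigma_{\mathcal L}(\lambda,\lambda')<h\big(\sigma_{\mathcal X}(x,x')\big).\tag{1}$$
Only this relation matters for prediction. We therefore define a *similarity model* to be any symmetric relation $H$ on cases, and say that related cases *conflict*. The credible set of $H$ is
$$C_H(x)=\{\lambda\in\mathcal L\mid \langle x,\lambda\rangle\text{ conflicts with no case of }\mathcal D\}.$$
For models of the form (1), this is the intersection of neighborhoods used in [8].

A model is *admissible* for $\mu$ if no two cases in the support of $\mu$, equal or not, conflict. Its credible sets never err. Given a class $\mathcal H$ of models, we call a learner *fully precise* if
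$$\mathsf E\,c(x_0,C^{est})\le \mathsf E\,c\big(x_0,C_H(x_0)\big)\tag{2}$$
for every $\mu$ and every admissible $H\in\mathcal H$. Such a learner is as precise as an expert who has the same memory and knows the best admissible model.

The *dimension* $d$ of $\mathcal H$ is its VC dimension as a family of sets of pairs of cases. On a list of $M$ cases, each model induces a conflict graph without loops on the $M$ positions. Let $\Pi(M)$ be the largest number of graphs induced on such a list by $\mathcal H$ together with the empty relation. By Sauer's lemma [13], a class of dimension at most $d$ induces at most $(P+1)^d$ subsets of $P$ points. Hence
$$\Pi(M)\le M^{2d}\qquad(M\ge2,\ d\ge1).\tag{3}$$

## 4 Learning Similarity Models

### 4.1 The learning process

Let $R_H$ be the number of stored cases that conflict under $H$ with another stored case. Thus $R_H/n$ is the leave-one-out error of $H$. For a tolerance $\tau\ge0$, put
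$$\mathcal H_\tau=\{H\in\mathcal H\mid R_H\le\tau n\}.$$
The class $\mathcal H_0$ consists of the models *consistent* with the memory. The learner selects
$$\hat H\in\arg\min_{H\in\mathcal H_\tau}\ \sum_{j=1}^s c\big(u_j,C_H(u_j)\big)\tag{4}$$
and returns $C^{est}=C_{\hat H}(x_0)$. Ties are broken by a fixed well-ordering of $\mathcal H$. If $\mathcal H_\tau$ is empty, $\hat H$ is the empty relation. If $s>n$, only $u_1,\dots,u_n$ are used, so we assume $s\le n$ in this section.

We also assume that the minimum in (4) is attained, as it is for finite $\mathcal L$ or integer-valued costs. Otherwise one can take the first model within $\xi>0$ of the infimum. This adds at most $\xi$ to the cost bound below and changes nothing else.

The query takes part in (4) on equal terms with the rest of the batch. Liang, Zhu and Barber [9] also let the query enter a size criterion symmetrically, in order to keep conformal prediction valid after model selection. Here the symmetry provides the precision guarantee, and validity needs a separate argument.

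### 4.2 Random partitions of a conflict graph

We need to compare the conflicts inside the memory with those between memory and batch. Consider a finite graph in which each vertex is independently a *query* with probability $\pi$ and *stored* otherwise. Call a vertex *hit* if it has a stored neighbor. Let $Q$ count the hit queries and $R$ the hit stored vertices.

**Lemma 1** *If $a,b\in\mathbb R$ satisfy $\pi e^{2a}+(1-\pi)e^{-2b}\le1$, then $\mathsf E\,e^{aQ-bR}\le1$.*

The proof counts only earlier neighbors, as does Maurer's martingale estimator of the missing mass [10]. A reweighting removes the bias of this count.

*Proof.* Fix an order of the vertices. Let $N_v$ be the number of stored neighbors preceding $v$, and put
$$\psi_v=\begin{cases}0&N_v=0,\\2&N_v=1,\\1&N_v\ge2.\end{cases}$$
Let $\chi_v=a$ if $v$ is a query and $\chi_v=-b$ otherwise.

The function $y\mapsto\pi e^{ay}+(1-\pi)e^{-by}$ is convex and at most $1$ at $y=0$ and $y=2$. It is therefore at most $1$ on $[0,2]$. Since $\psi_v$ is determined by the earlier vertices, exposing the vertices in order gives
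$$\mathsf E\exp\Big(\sum_v\psi_v\chi_v\Big)\le1.$$

Now fix the partition and choose the order uniformly at random. If $v$ has $r\ge1$ stored neighbors, then $N_v$ is uniform on $\{0,\dots,r\}$. The mean of $\psi_v$ is then $(2+(r-1))/(r+1)=1$. If $v$ is not hit, then $\psi_v=0$. So the mean of $\sum_v\psi_v\chi_v$ over orders is $aQ-bR$, and Jensen's inequality completes the proof. □

Let $Q_H$ be the number of batch cases, taken with their true labels, that conflict under $H$ with a stored case. Put
$$M=n+s,\qquad \Gamma=\ln\big((M+1)\,\Pi(M)\big).$$
The permutation argument of Vapnik and Chervonenkis [13] makes Lemma 1 uniform over models.

**Lemma 2** *If $a,b\in\mathbb R$ satisfy $se^{2a}+ne^{-2b}\le M$, then*
$$\mathsf E\max_{H\in\mathcal H\cup\{\emptyset\}}e^{aQ_H-bR_H}\le e^\Gamma.$$

*Proof.* We may first draw a list of $M$ cases and then choose a uniform $s$-subset of its positions as the batch. Fix the list. The models induce at most $\Pi(M)$ graphs on it.

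The uniform $s$-subset is the independent selection with $\pi=s/M$, conditioned on having size $s$. This event has probability at least $1/(M+1)$, because $s$ is a mode of the binomial distribution. By Lemma 1, each graph contributes an expectation of at most $M+1$. Summing over the graphs proves the claim. □

### 4.3 Properties of the learning process

Write $e(\mathcal D)=\mathsf{Pr}(\lambda_0\notin C^{est}\mid\mathcal D)$ and
$$\Phi(\tau,\gamma)=\tau+7\sqrt{\tau\gamma}+6\gamma.$$

**Theorem 3** *Let $s\le n$ and suppose that the minimum in (4) is attained. For every $\mu$, the rule (4) has the following properties.*

*(i) For every memory $\mathcal D$ and every $H\in\mathcal H_\tau$,*
$$\mathsf E\big[c(x_0,C^{est})\mid\mathcal D\big]\le\mathsf E\big[c(x_0,C_H(x_0))\mid\mathcal D\big].$$

*(ii) If $\tau=0$, then*
$$\mathsf{Pr}(\lambda_0\notin C^{est})\le\frac{2\Gamma}{s\ln(1+n/s)}.$$

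*(iii) If $\tau>0$, then $\mathsf{Pr}(\lambda_0\notin C^{est})\le\Phi(\tau,\Gamma/s)$.*

*With probability at least $1-\delta$, the bounds (ii) and (iii) also hold for $e(\mathcal D)$, with $\Gamma$ replaced by $\Gamma+\ln(1/\delta)$.*

*Proof.* Given $\mathcal D$, the batch cases are i.i.d., and $\hat H$ does not depend on their order. The left side of (i) is therefore the conditional expectation of
$$\frac1s\sum_j c\big(u_j,C_{\hat H}(u_j)\big).$$
By (4), replacing $\hat H$ with $H$ cannot decrease this average. This proves (i).

The same symmetry gives $s\,e(\mathcal D)=\mathsf E[Q_{\hat H}\mid\mathcal D]$. For $0<y<1$, put
$$a=\tfrac12\ln(1+yn/s),\qquad b=-\tfrac12\ln(1-y).$$
These numbers satisfy the condition of Lemma 2 with equality. Since $R_{\hat H}\le\tau n$, Jensen's inequality yields
$$\mathsf E\exp\big(as\,e(\mathcal D)\big)\le\mathsf E\,e^{aQ_{\hat H}}\le e^{\Gamma+b\tau n}.\tag{5}$$
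A second application gives
$$\mathsf E\,e(\mathcal D)\le\frac{bn}{as}\,\tau+\frac{\gamma}{a},\qquad \gamma=\Gamma/s.\tag{6}$$
By Markov's inequality applied to (5), the right side of (6) with $\gamma=(\Gamma+\ln(1/\delta))/s$ bounds $e(\mathcal D)$ with probability at least $1-\delta$.

For $\tau=0$, let $y\to1$ in (5). This proves both forms of (ii).

For $\tau>0$, take $y=vs/n$ with $0<v\le1/2$. Then
$$2a\ge\frac{v}{1+v},\qquad 2b\le\frac sn\cdot\frac v{1-v}.$$
Hence $bn/(as)\le1+4v$ and $1/a\le3/v$. The right side of (6) is thus at most $\tau+4\tau v+3\gamma/v$. If $\tau\ge3\gamma$, choose $v=\sqrt{3\gamma/(4\tau)}$. Otherwise choose $v=1/2$. In both cases the result is at most $\Phi(\tau,\gamma)$. □

Part (i) does not require the expected costs to be estimated, which is why it needs no moment condition.

A positive tolerance addresses the sensitivity to outliers noted in [8]. It also permits a comparison with all models whose true error is small. Let $e_H(\mathcal D)=\mathsf{Pr}(\lambda_0\notin C_H(x_0)\mid\mathcal D)$.

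**Corollary 4** *In the setting of Theorem 3, let $s=n$, $\eta>0$, $\gamma=(\Gamma+\ln(1/\delta))/n$ and $\tau=\Phi(\eta,\gamma)$. With probability at least $1-2\delta$,*
$$e(\mathcal D)\le\Phi(\tau,\gamma)=\eta+O\big(\sqrt{\eta\gamma}+\gamma\big),$$
*and the inequality in Theorem 3(i) holds for every $H\in\mathcal H$ with $e_H(\mathcal D)\le\eta$.*

*Proof.* Choose $v,a,b$ as in the last step of the preceding proof, with $\eta$ in place of $\tau$. Since $s=n$, Lemma 2 also applies to the pair $(-b,-a)$. Taking the expectation over the batch inside the exponential gives
$$\mathsf E\sup_H\exp\big(aR_H-bn\,e_H(\mathcal D)\big)\le e^\Gamma.$$
So with probability at least $1-\delta$, every $H$ with $e_H(\mathcal D)\le\eta$ satisfies
$$R_H/n\le(b\eta+\gamma)/a\le\tau.$$
These models belong to $\mathcal H_\tau$, and Theorem 3 applies. □

### 4.4 Example: weighted similarity measures

The adaptation problem of [8] concerns convex combinations
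$$\sigma_{\mathcal X}=\sum_{i=1}^p v_i\sigma^i_{\mathcal X},\qquad \sigma_{\mathcal L}=\sum_{j=1}^q w_j\sigma^j_{\mathcal L}$$
of given measures. Let $\mathcal H$ contain the models (1) for all such weights and all step functions $h$ with $m$ steps. As in [8], the steps are closed on the left. We allow their breakpoints to be learned as well as their values.

**Corollary 5** *For this class, let $s=n$ and $\tau=0$, and suppose that the minimum in (4) is attained. Then*
$$\mathsf{Pr}(\lambda_0\notin C^{est})\le\frac{2(p+q+2m)\log_2(4mn^2)}{n}.$$
*Given any memory, the expected cost is at most that of every consistent choice of weights, breakpoints and step values.*

*Proof.* A list of $2n$ cases has $P\le2n^2$ pairs. Its conflict graph is determined by comparing, for each pair, $\sigma_{\mathcal X}$ with the $m-1$ breakpoints and $\sigma_{\mathcal L}$ with the $m$ step values. These are $(2m-1)P$ homogeneous linear inequalities in $D=p+q+2m-1$ parameters.

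Homogeneous halfspaces in $\mathbb R^D$ have VC dimension $D$, and $\mathcal H$ contains the empty relation. Hence $\Pi(2n)\le(2mP)^D$ and $\Gamma\le(D+1)\ln(4mn^2)$. Now apply Theorem 3. □

The comparison includes the empirical similarity profile of [8] for every choice of weights and partition. In particular, it includes the outcome of the adaptation procedure proposed there.

## 5 Limits of Adaptation

We now show that the dependence of Theorem 3(ii) on memory size, batch size and dimension cannot be improved. Put
$$\Delta=\min\Big\{1,\ \frac{d\ln n}{s\ln(1+n/s)}\Big\}.$$
The lower bound applies to all learners, whether or not they select a model.

**Theorem 6** *Let $n\ge4096$ and $s,d\ge1$. There are a finite instance space, a finite metric label space, and a class $\mathcal H$ of dimension at most $d$ with the following property. For every learner there are a distribution $\mu$ with deterministic labels and an admissible $H\in\mathcal H$ such that*
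$$\mathsf E\operatorname{diam}C^{est}+2\,\mathsf{Pr}(\lambda_0\notin C^{est})\ \ge\ \mathsf E\operatorname{diam}C_H(x_0)+\frac\Delta{60}.\tag{7}$$
*All models in $\mathcal H$ have the form (1), with $h$ the identity.*

Before proving this, we record the resulting minimax rate. For a given class and cost, take the infimum over fully precise learners of their largest error probability, where $\mu$ ranges over distributions that have an admissible model. Let $\varepsilon^*(n,s,d)$ be the supremum of this quantity over all instance spaces, finite label sets, costs, and classes of dimension at most $d$.

**Theorem 7** *For $n\ge4096$ and all $s,d\ge1$,*
$$\frac{\Delta}{120}\le\varepsilon^*(n,s,d)\le10\,\Delta.$$
*The same bounds hold if the costs are restricted to diameters.*

*Proof.* The lower bound follows from (2) and (7).

For the upper bound, use (4) with $\tau=0$. Admissible models belong to $\mathcal H_0$ almost surely, so the rule is fully precise by Theorem 3(i). By (3),
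$$\Gamma\le(2d+1)\ln(2n+1)\le3.3\,d\ln n.$$
For $s\le n$, Theorem 3(ii) gives the claim. For $s>n$, the rule uses $n$ queries and errs with probability at most
$$\frac{6.6\,d\ln n}{n\ln2}\le\frac{10\,d\ln n}{n}.$$
This suffices because $s\ln(1+n/s)\le n$. □

We prove Theorem 6 separately for $s\ge n$ and $s<n$. In each case we draw $\mu$ and $H$ at random and prove (7) on average. The dimension is bounded by the following criterion.

**Observation 8** *Let the models be indexed by $\theta$, and associate with each pair of cases the set of those $\theta$ under which it conflicts. Suppose that the pairs whose status depends on $\theta$ can be divided into $d$ groups, within each of which any two associated sets are nested or disjoint. Then the dimension is at most $d$.*

*Proof.* Two pairs from one group cannot show all four conflict patterns. A shattered set therefore contains at most one pair per group. □

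### 5.1 Large batches

Let $s\ge n$. The idea is that choosing *which* stored case is similar to a query conveys about $\log n$ bits, while using only one unit of dimension. Put
$$k=\lfloor\tfrac12\log_2n\rfloor,\qquad g=\min\{dk,\lfloor n/2\rfloor\}.$$
We have $k\ge\frac5{12}\log_2n$ and $s\ln(1+n/s)\ge n\ln2$. Therefore $g/n\ge\frac5{12}\Delta$.

Let $\mathcal L=\{0,1\}$ with the discrete metric, and let $\sigma_{\mathcal L}$ be the indicator of equality. There are two kinds of instances:

- The *rare* instances $z_1,\dots,z_g$ have probability $1/n$ each. They are divided into at most $d$ groups of size at most $k$. Their labels form a uniformly random vector $\theta\in\{0,1\}^g$.
- The *anchors* $(w,\beta)\in\{0,1\}^k\times\{0,1\}$ share the remaining probability equally. The anchor $(w,\beta)$ has label $\beta$.

Let $\sigma^\theta_{\mathcal X}$ equal $1$ on the diagonal and between $z_r$ and $(w,\theta_r)$, where $w$ lists the labels of the group of $z_r$, padded with zeros. Let it equal $0$ elsewhere. The resulting model $H_\theta$ is admissible. If the status of a pair depends on $\theta$, then the pair conflicts exactly when the labels of one group equal a prescribed word. By Observation 8, the dimension is at most $d$.

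For each query there is an anchor whose presence in the memory makes $C_{H_\theta}(x_0)$ a singleton. Every anchor has probability at least $1/(4\sqrt n)$. Hence
$$\mathsf E\operatorname{diam}C_{H_\theta}(x_0)\le e^{-\sqrt n/4}\le\frac1{20n}.$$

With probability $(g/n)(1-1/n)^n\ge g/(4n)$, the query is rare and absent from the memory. Its label is then uniform given the learner's input, because the instance distribution does not depend on $\theta$. The learner either returns a set of diameter $1$ or errs with conditional probability at least $1/2$.

On average, the left side of (7) thus exceeds $\mathsf E\operatorname{diam}C_{H_\theta}(x_0)$ by at least $g/(5n)\ge\Delta/12$. This proves Theorem 6 for $s\ge n$.

### 5.2 Small batches

Let $s<n$. Each label will carry a *class*, and each region of the instance space will have one hidden class that does not occur there. An instance and $n$ other labeled cases together reveal an unordered pair, consisting of the true class and the hidden class. The right model knows which is which.

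A stored case has only $n-1$ companions, so the learner cannot obtain the corresponding pair for it. We implement this by parity secret sharing. The parity conditions are checked through pairwise agreement of copies, as in reductions to the clique problem [6].

**Parameters.** Let $K=\lceil n/s\rceil+1$, and let $k$ be the largest integer with $K^{k-1}\le n/8$. Put
$$g=\min\{dk,s\},\qquad \rho=\frac g{16s}.$$
We have $K^k>n/8\ge n^{3/4}$ and $K\le(1+n/s)^2$. Consequently,
$$g/s\ge\tfrac38\Delta.\tag{8}$$

**Slots.** Take a finite set $J$ of *slots* with disjoint *regions* $J_1,\dots,J_g$, each containing a fraction $1/(16s)$ of the slots. Divide the remainder $J_0$ into equal parts, marked by the *tags* $w\in[K]^{k-1}$. Separately, divide $J$ into three equal *sectors*. Choose $|J|$ so large that $n+s$ uniform draws are distinct with probability at least $1-\rho/100$.

Arrange the regions in at most $d$ groups of size at most $k$. For $\theta\in[K]^g$, the *$\theta$-tag* of a group lists the values $\theta_r$ for all its regions except the first, padded with ones to length $k-1$.

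**Labels and instances.** A *lock* is a triple $(T,j,t)$ with
$$j\in J\setminus J_0,\qquad T\subseteq J\setminus\{j\},\qquad |T|=n,\qquad t\in[K].$$
We call $j$ its *owner*. A label for slot $j$ consists of:

1. the name $j$, and an *own bit* for every lock owned by $j$;
2. a class $\kappa$, which is $0$ if $j\in J_0$ and lies in $[K]$ otherwise;
3. one bit, called a *share*, for every lock $(T,j',t)$ with $j\in T$;
4. for every lock $(T,j,\kappa)$ and every $i\in T$, one bit called a *copy*. The $n$ copies and the own bit of each such lock must have even sum.

Let $\mathcal L$ be the set of all these labels. Write $x(\lambda)$ for item 1 of $\lambda$, and put $\mathcal X=\{x(\lambda)\mid\lambda\in\mathcal L\}$. Distinct labels have distance $1$ if their classes differ, and distance $\rho/100$ otherwise. This is a metric.

**Models.** Assign distinct unit vectors $\varphi(x)\in\mathbb R^2$ to the instances. The angle of $\varphi(x)$ lies within $10^\circ$ of $0^\circ$, $120^\circ$ or $240^\circ$, according to the sector of its slot. Put
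$$\sigma_{\mathcal X}(x,x')=\tfrac14\big(3+\varphi(x)\cdot\varphi(x')\big)\in[\tfrac12,1].$$
Two labels *clash* under $\theta$ in either of the following situations:

- (a) One holds a copy for a lock $\ell$ and a slot $i$. The other belongs to slot $i$, and its share of $\ell$ differs from that copy.
- (b) One belongs to a region $J_r$ and has class $\theta_r$. The other belongs to $J_0$, and its slot carries the $\theta$-tag of the group of $J_r$.

Define
$$\sigma^\theta_{\mathcal L}(\lambda,\lambda')=\begin{cases}0&\text{if }\lambda,\lambda'\text{ clash under }\theta,\\ \sigma_{\mathcal X}(x(\lambda),x(\lambda'))&\text{otherwise.}\end{cases}$$
Both measures are reflexive and symmetric. Let $H_\theta$ be the model (1) with $h$ the identity.

If the status of a pair depends on $\theta$, it is decided by (b). That condition prescribes $\theta$ on all regions of one group, or on all of them except the first. Two such conditions for the same group are nested or disjoint. By Observation 8, the dimension is at most $d$.

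**Distributions.** Draw $\theta$ uniformly from $[K]^g$. Independently for each $j\in J_r$, draw its class $\kappa_j$ uniformly from $[K]\setminus\{\theta_r\}$. Put $\kappa_j=0$ for $j\in J_0$.

Then, independently for each lock $(T,j,t)$ with $j\in J_r$, draw one bit for each slot in $T\cup\{j\}$. These bits are uniform subject to the condition
$$\text{their sum is even}\iff t\in\{\kappa_j,\theta_r\}.\tag{9}$$
The bit of $j$ becomes its own bit. The bits of the slots in $T$ become their shares, and all copies are correct.

This defines a label $\lambda^j$ for every slot. Let $\mu$ be uniform on the cases $\langle x(\lambda^j),\lambda^j\rangle$, $j\in J$. No two of these labels clash, so $H_\theta$ is admissible.

**Precision of the admissible model.** Suppose that the sampled slots are distinct and that the memory meets all three sectors. Let $T$ be the set of stored slots and $j$ the slot of the query. Every $\lambda\in C_{H_\theta}(x_0)$ satisfies
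$$\big(\varphi(x(\lambda))-\varphi(x_0)\big)\cdot\varphi(x_i)\ge0\qquad(1\le i\le n).$$
The vectors $\varphi(x_i)$ lie in no closed half-plane bounded by a line through the origin. Hence $x(\lambda)=x_0$.

If $j\in J_0$, it follows that $\lambda$ has class $0$. Suppose instead that $j\in J_r$ and that $\lambda$ has class $t$. By (a), its copies for the lock $(T,j,t)$ equal the true shares. Item 4 and (9) then force $t\in\{\kappa_j,\theta_r\}$. If the memory contains a slot with the relevant tag, (b) excludes $t=\theta_r$.

Each tag has probability at least $(15/16)(8/n)$, so it is missing from the memory with probability at most $e^{-7}$. Adding the diameter of a class and the probabilities of the three exceptional events gives
$$\mathsf E\operatorname{diam}C_{H_\theta}(x_0)\le\frac\rho{100}+\frac\rho{100}+3\Big(\frac23\Big)^n+\rho e^{-7}\le0.04\,\rho.\tag{10}$$
The last step uses $\rho\ge1/(16n)$ and $n\ge4096$.

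**Uncertainty of the learner.** Let $F$ be the event that all of the following hold:

- the sampled slots are distinct;
- the query slot $j$ lies in some region $J_r$;
- no other batch slot lies in $J_r$;
- no stored slot in $J_r$ has class $\kappa_j$.

A union bound gives
$$\mathsf{Pr}(F)\ge\rho\Big(1-\frac{s-1}{16s}-\frac n{16s(K-1)}\Big)-\frac\rho{100}\ge0.86\,\rho.\tag{11}$$

We claim that, given $F$ and the learner's input, $\kappa_j$ is uniform on two values. Fix distinct sampled slots that satisfy the second and third conditions. Let $T$ be the stored slots and $B$ the batch slots. The learner sees all bits of a lock $(T',j',t)$ in only two situations:

- $j'\in T$ and $t=\kappa_{j'}$, in which case their sum is always even;
- $j'\in B$ and $T'=T$.

For any other lock it sees a proper subset of the bits, and this subset is uniform whatever the parity. Hence the conditional law of its input, given $\theta$ and all classes, depends only on the stored classes and the unordered pairs
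$$\{\kappa_{j'},\theta_{r'}\},\qquad j'\in B\cap J_{r'},\ 1\le r'\le g.\tag{12}$$
By (9), the input also determines these pairs.

The vector $(\theta,(\kappa_i)_{i\in T\cup B})$ is uniform on its possible values. On $F$, exchange $\theta_r$ and $\kappa_j$. The result is again a possible value and again satisfies $F$, because neither of the two classes occurs at another sampled slot of $J_r$. The exchange preserves the stored classes and all pairs (12). It therefore preserves the law of the input, which proves the claim.

On $F$, the learner either returns labels of two classes and has diameter $1$, or errs with conditional probability at least $1/2$. So the left side of (7) is at least $\mathsf{Pr}(F)$ on average. By (8), (10) and (11), it exceeds $\mathsf E\operatorname{diam}C_{H_\theta}(x_0)$ on average by at least
$$0.8\,\rho=\frac g{20s}\ge\frac{3\Delta}{160}>\frac\Delta{60}.$$
This completes the proof of Theorem 6. □

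### 5.3 Selection without the query

A rule that selects a single model cannot, in general, be fully precise unless it looks at the query. The following example adapts a construction of Daniely and Shalev-Shwartz [5].

**Observation 9** *For all $n$ and $s$ there is a class of dimension at most one with the following property. Every rule that selects a model of the class from $\mathcal D,u_2,\dots,u_s$ alone has expected diameter at least $1/3$ under some distribution for which an admissible model has diameter $0$.*

*Proof.* Let $\mathcal X=[2N]$. The labels are $0$ and the $N$-subsets $A$ of $\mathcal X$, with the discrete metric. The model $H_A$ allows a case $\langle x,\lambda\rangle$ if $\lambda=0$, or if $\lambda=A$ and $x\notin A$. Two cases conflict unless both are allowed. Each pair is free of conflict under no model, exactly one model, or all models. So no two pairs are shattered.

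Draw $A$ uniformly, and let $\mu$ be uniform on $A\times\{0\}$. The model $H_A$ always returns $\{0\}$. A selected model $H_{A'}$ returns $\{0,A'\}$ whenever $x_0\notin A'$.

Given the at most $n+s$ observed instances, the rest of $A$ is a uniform subset of the remaining instances of the required size. Hence
$$\mathsf{Pr}(x_0\notin A')\ge\frac{(N-n-s)^2}{2N^2},$$
which exceeds $1/3$ for large $N$. □

## 6 Summary

For i.i.d. cases and a class of finite dimension, the similarity measures behind credible label sets can be learned from the memory with no loss of expected precision, provided the minimum in (4) is attained. For $n\ge4096$, the worst-case error required for this is of order $\Delta$. The rule (4) attains this order for every batch size, and a variant tolerates a prescribed fraction of outliers.

If no unlabeled instances are available, one can set aside $s-1$ cases and use their instances. The comparison is then with models that use the remaining memory. For $s\le n$ we have
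$$\Delta\le\frac{d(1+\log_2s)}{s}.$$
So $O\big((d/\varepsilon)\log(2d/\varepsilon)\big)$ spare cases suffice for error $\varepsilon$, for every remaining memory of size $n\ge\max\{s,4096\}$.

The results have some limits. The precision guarantee is an average over the batch, and we make no claim about the running time of (4). The classes in Theorem 6 depend on $n$ and $s$. That theorem compares a learner and a model with the same memory, so it does not determine how many additional *labeled* cases are needed. Finally, the lower bound for small batches is proved for the diameter. Whether it also holds for the cardinality of the sets remains open.
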